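# When is robust optimization with incremental recourse $\Sigma_2^p$-complete?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust optimization with incremental recourse, a solution is chosen, an adversary increases some costs, and the solution may then be changed by a limited amount. Nasrabadi and Orlin asked whether this problem is $\Sigma_2^p$-complete in the cases where the adversary's problem is NP-hard. We answer this question for linear programs, network flows and spanning trees under a discrete uncertainty budget.

For linear programs and flows, the problem is coNP-complete. It becomes $\Sigma_2^p$-complete when the flow on a single arc must be 0 or 1. More generally, suppose that a fixed number of variables of a bounded linear program must lie in a fixed finite union of rational polytopes. The problem is then coNP-complete if this union is convex, and $\Sigma_2^p$-complete otherwise. Under a continuous budget, the same condition separates polynomial solvability from NP-hardness.

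For spanning trees, the problem is $\Sigma_2^p$-complete on planar graphs with parallel arcs and polynomially bounded data. On every minor-closed class that excludes a planar graph, the adversary's problem is solvable in polynomial time and the robust problem is in NP. The same holds on all graphs when the number of permitted exchanges is fixed, however large the uncertainty budget is.

## 1. Introduction

Budgeted cost uncertainty is attractive because it preserves tractability: the robust counterpart of a polynomially solvable 0–1 problem is again polynomially solvable [1]. This can fail when the decision maker may repair her solution after seeing the costs. The problem then has three stages, and NP-hardness no longer describes its difficulty. A problem in NP or coNP can be reduced to a single integer program of polynomial size. A $\Sigma_2^p$-hard problem cannot, unless the polynomial hierarchy collapses. In this paper, we identify the features of a problem that decide which of these cases occurs.

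***Problem description.*** We use the model of Nasrabadi and Orlin [15]. It consists of a feasible region $\mathcal S\subseteq\mathbb R^n$, a vector $\mathbf d$ of initial costs, an uncertainty set $\mathcal U$, and a bound $K$. For $\mathbf x\in\mathcal S$, let $\mathcal S_{\mathbf x}$ be the set of feasible solutions within distance $K$ of $\mathbf x$. The *incremental*, *adversarial* and *robust incremental* problems are

$$
Z_{\rm Inc}(\mathbf x,\mathbf c)=\min_{\mathbf y\in\mathcal S_{\mathbf x}}\mathbf c^T\mathbf y,\qquad
Z_{\rm Adv}(\mathbf x)=\max_{\mathbf c\in\mathcal U}Z_{\rm Inc}(\mathbf x,\mathbf c),\qquad
Z_{\rm RobInc}=\min_{\mathbf x\in\mathcal S}\ \mathbf d^T\mathbf x+Z_{\rm Adv}(\mathbf x).
$$

For flows and spanning trees with a discrete budget, the first problem is polynomially solvable and the second is NP-hard. Nasrabadi and Orlin asked whether the third is $\Sigma_2^p$-complete in such cases. For flows, they also asked whether it belongs to NP.

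***Literature review.*** Incremental network problems were introduced by Şeref *et al.* [21]. The robust model is a form of recoverable robustness [4, 13]. Nasrabadi and Orlin [15] proved that robust incremental linear programming is polynomially solvable under a continuous budget. Under a discrete budget, they obtained NP-hardness from flow interdiction [22] and from the most vital arcs problem for spanning trees [14]; see also [7]. Both arguments take $K$ so large that the recourse is unrestricted. Hradovich *et al.* [11] solved the spanning tree problem for intervals without a budget. Chassein *et al.* [6] gave a compact formulation for the selection problem with a discrete budget.

Completeness at higher levels is known when the last stage is itself NP-hard. Goerigk *et al.* [8], Grüne and Wulf [10], and Grüne *et al.* [9] proved $\Sigma_3^p$-completeness for recoverable or adjustable versions of many NP-complete problems. Jackiewicz *et al.* [12] proved $\Sigma_3^p$-hardness for shortest paths under two distances for which the incremental problem is NP-hard. These results do not apply to our problems, whose last stage is always in P.

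Poss *et al.* [17] classify general two-stage robust programs according to which stages are continuous and which are discrete. Boggio Tomasaz *et al.* [3] study the completeness of fortification games, in which the first player protects elements from interdiction. In our reductions, the initial solution plays a similar protective role.

***Modeling assumptions and notation.*** All data are rational. Given nominal costs $\bar{\mathbf c}$, deviations $\hat{\mathbf c}\ge\mathbf 0$ and a budget $\Gamma$, the continuous and discrete uncertainty sets are

$$
\mathcal U_1=\Big\{\bar{\mathbf c}+\boldsymbol\delta:\ \mathbf 0\le\boldsymbol\delta\le\hat{\mathbf c},\ \sum_i\delta_i\le\Gamma\Big\},\qquad
\mathcal U_2=\{\mathbf c_R:\ R\subseteq\{1,\dots,n\},\ |R|\le\Gamma\}.
$$

Here $\mathbf c_R$ has entries $\bar c_i+\hat c_i$ for $i\in R$ and $\bar c_i$ otherwise. We call the elements of $R$ *raised*.

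For linear programs and flows, the distance is $\|\mathbf x-\mathbf y\|_1$. The distance from a spanning tree $T$ to a spanning tree $Y$ is $|Y\setminus T|$, and $K$ is then an integer. Networks have $m$ arcs and may have parallel arcs. A network belongs to a class of graphs if its underlying simple graph does.

The decision variant of the robust incremental problem asks whether some $\mathbf x\in\mathcal S$ satisfies $\mathbf d^T\mathbf x+Z_{\rm Adv}(\mathbf x)\le\tau$. That of the adversarial problem asks whether $Z_{\rm Adv}(\mathbf x)>\tau$.

To isolate the effect of convexity, fix a nonempty set $\mathcal N\subseteq\mathbb R^\ell$ that is a finite union of rational polytopes. We write LP($\mathcal N$) for the class of feasible regions

$$
\mathcal S=\{\mathbf x\in P:\ (x_1,\dots,x_\ell)\in\mathcal N\},
$$

where $P$ is a polytope given by inequalities. For example, LP($\{0,1\}$) is linear programming with one binary variable. Each region is a union of a fixed number of polytopes, so the nominal and incremental problems are polynomially solvable. So is the adversarial problem under $\mathcal U_1$: dualizing each of the finitely many feasible recourse programs gives a single linear program.

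***Our contribution.*** We prove the following.

1. Under $\mathcal U_2$, robust incremental linear programming and minimum cost flow are coNP-complete. Unless NP = coNP, they are therefore neither in NP nor $\Sigma_2^p$-complete (Theorem 1).
2. One arc with flow restricted to $\{0,1\}$ makes the flow problem $\Sigma_2^p$-complete under $\mathcal U_2$ (Theorem 2). For LP($\mathcal N$), the convexity of $\mathcal N$ decides the complexity under both uncertainty sets (Theorem 3).
3. Under $\mathcal U_2$, the robust incremental minimum spanning tree problem is $\Sigma_2^p$-complete on planar networks, with $K$ part of the input (Theorem 4). Planar graphs are the exact boundary among minor-closed classes (Theorem 6).
4. For every fixed $K$, the adversarial minimum spanning tree problem under $\mathcal U_2$ is polynomially solvable on all networks, with $\Gamma$ part of the input (Theorem 5). Its known NP-hardness thus depends on allowing many exchanges.

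Table 1 collects these results.

**Table 1.** Complexity of the decision variants. The suffix C means complete and H means hard. Bold entries are proved here.

| Problem | Uncertainty | $Z_{\rm Inc}$ | $Z_{\rm Adv}$ | $Z_{\rm RobInc}$ |
|---|---|---|---|---|
| LP, flows | $\mathcal U_1$ | P | P [15] | P [15] |
| LP, flows | $\mathcal U_2$ | P | NPC [15] | **coNPC** |
| Flows with one 0–1 arc | $\mathcal U_2$ | P | NPC | $\boldsymbol{\Sigma_2^p}$**C** |
| LP($\mathcal N$), $\mathcal N$ not convex | $\mathcal U_1$ | P | P | **NPH** |
| LP($\mathcal N$), $\mathcal N$ not convex | $\mathcal U_2$ | P | NPC | $\boldsymbol{\Sigma_2^p}$**C** |
| Spanning trees, planar | $\mathcal U_2$ | P [21] | **NPC** | $\boldsymbol{\Sigma_2^p}$**C** |
| Spanning trees, a planar minor excluded | $\mathcal U_2$ | P [21] | **P** | **in NP** |
| Spanning trees, $K$ fixed | $\mathcal U_2$ | P [21] | **P** | **in NP** |

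## 2. Robust-Incremental Linear Programming

### 2.1. Convex feasible regions

Let $\mathcal S$ be a polyhedron. For each cost vector $\mathbf c$, define

$$
Q_{\mathbf c}=\{\mathbf x\in\mathcal S:\ \text{some }\mathbf y\in\mathcal S\text{ has }\|\mathbf x-\mathbf y\|_1\le K\text{ and }\mathbf d^T\mathbf x+\mathbf c^T\mathbf y\le\tau\}.\tag{1}
$$

An instance is a "yes" instance exactly when the sets $Q_{\mathbf c}$, $\mathbf c\in\mathcal U$, have a common point. We apply Helly's theorem to these sets, as is standard for convex programs with many scenarios [5].

**Theorem 1.** *Under $\mathcal U_2$, robust incremental linear programming is coNP-complete, even for minimum cost flows.*

*Proof.* The sets $Q_{\mathbf c}$ form a finite family of convex subsets of $\mathbb R^n$. If they have no common point, then some $n+1$ or fewer of them have no common point. Given the corresponding cost vectors, this can be verified by one linear program with a copy of $\mathbf y$ for each vector. Hence the problem is in coNP.

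For hardness we use the reduction of [15]. It is NP-hard to decide whether deleting at most $\Gamma$ arcs can bring the maximum $s$–$t$ flow below a given value $k$ [22]. We may assume that a flow of value $k$ exists. Let $\mathcal S$ be the set of such flows. Put $\mathbf d=\bar{\mathbf c}=\mathbf 0$, $\hat{\mathbf c}=\mathbf 1$ and $\tau=0$, and let $K$ be the total capacity. Then $\mathcal S_{\mathbf x}=\mathcal S$. The answer is "yes" exactly when every set of at most $\Gamma$ arcs is avoided by some flow of value $k$. ∎

### 2.2. Nonconvex feasible regions

Our $\Sigma_2^p$-hardness proofs start from the *clique deletion problem*. We are given a simple graph $H=(V,E)$ with $V=\{1,\dots,\nu\}$, and integers $b$ and $k$. The question is whether some set $X\subseteq V$ with $|X|\le b$ meets every clique of $k$ nodes. Rutenburg [19] proved that this problem is $\Sigma_2^p$-complete. We may assume that $2\le k\le\nu$ and $0\le b\le\nu$. For $Q\subseteq V$, let $e(Q)$ denote the number of edges with both ends in $Q$.

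In the next reduction, different scenarios use the same binary variable to test the integrality of different initial decisions.

**Theorem 2.** *Under $\mathcal U_2$, the robust incremental minimum cost flow problem with one arc whose flow must lie in $\{0,1\}$ is $\Sigma_2^p$-complete. This holds even if $\mathbf d$, $\bar{\mathbf c}$ and $\hat{\mathbf c}$ are 0–1 vectors and all other data are polynomially bounded integers.*

*Proof.* We first prove membership, for every class LP($\mathcal N$). Each set (1) is a finite union of polytopes, one for each choice of the pieces of $\mathcal S$ that contain $\mathbf x$ and $\mathbf y$. Each of these polytopes is a projection of a polytope with a description of polynomial size. It is therefore defined by inequalities that each have polynomial size [20, Theorem 10.2].

Suppose that $\mathbf x$ lies in every $Q_{\mathbf c}$. For each $\mathbf c$, choose one of its polytopes that contains $\mathbf x$. Their intersection is a nonempty polytope, and by the same theorem its vertices have polynomial size. We can thus guess a vertex and check, for all $\mathbf c\in\mathcal U_2$, that it lies in $Q_{\mathbf c}$. Each check takes polynomial time.

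For hardness, take an instance of clique deletion and put $\Gamma=k$ and $\tau=0$. Each edge $g\in E$ becomes a node with supply 1, and a sink $t_0$ has demand $|E|$. All other nodes have supply 0.

For each $v\in V$, create a directed path $P_v$ from $s_v$ to $t_v$ and a directed path $P'_v$ from $s'_v$ to $t'_v$. These *long paths* are node-disjoint. Each has $M$ arcs of capacity 1 with $d=\bar c=\hat c=0$. The remaining arcs are *early* or *late*, and have capacity $|E|+1$ unless stated otherwise.

Early arcs have $d=0$, $\bar c=1$ and $\hat c=0$. They are:

- $(g,t_0)$ for each $g\in E$;
- an arc $(o',o)$ of capacity $b$;
- $(o,s_v)$, $(t_v,s'_v)$ and $(t'_v,o')$ for each $v\in V$.

Late arcs have $d=1$ and $\bar c=0$. Those called *exposed* have $\hat c=1$, and the others have $\hat c=0$. The first group of late arcs is modeled on Wood's reduction [22]:

- $(g,n_v)$ whenever $v$ is an end of $g$;
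- an exposed arc $(n_v,t_0)$ and arcs $(n_v,s_v)$, $(t_v,t_0)$, $(t_v,s_v)$ for each $v\in V$;
- $(g,r)$ for each $g\in E$, and an arc $(r,t_0)$ of capacity $\binom k2-1$.

The second group joins the paths $P'_v$ into a ring and gives each of them a two-way bypass:

- $(t'_v,s'_{v+1})$ for $v<\nu$, and the special arc $(t'_\nu,s'_1)$, whose flow $z$ must be 0 or 1;
- for each $v$, arcs from $s'_v$ and $t'_v$ to a node $i_v$, then $k$ parallel exposed arcs $(i_v,j_v)$, and arcs from $j_v$ to $s'_v$ and $t'_v$.

Let $K$ be the total capacity of the early and late arcs, and let $M=4\nu K$. The argument below also works for any larger integer $K$.

All costs are nonnegative. To achieve the value 0, the initial flow must avoid late arcs, and the recourse flow must avoid early arcs and raised exposed arcs. Such an initial flow sends a common amount $u_v\in[0,1]$ along $P_v$ and $P'_v$, with $\sum_vu_v\le b$. Every vector $\mathbf u$ with these properties can occur. Any recourse flow that keeps the amounts on the long paths is within distance $K$. Conversely, a recourse flow within distance $K$ changes these amounts by at most $1/(4\nu)$ in total.

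Suppose that $X$ solves the clique deletion instance. Let $\mathbf u$ be its incidence vector, and consider any $k$ or fewer raised arcs. At most one $v$ has all its arcs $(i_v,j_v)$ raised. Set $z=u_v$ for this $v$, or $z=0$ if there is none. At every other $v$, route the difference $z-u_v$ through the bypass.

Now let $Q$ be the set of $v$ for which $(n_v,t_0)$ is raised, so $|Q|\le k$. Every edge with an end outside $Q$ sends its unit through that end. If $e(Q)<\binom k2$, the remaining units go through $r$. Otherwise $Q$ is a $k$-clique and contains some $v\in X$. One edge at $v$ then sends its unit through $P_v$, and the rest go through $r$. Any other path $P_v$ with $v\in X$ is fed by its return arc $(t_v,s_v)$. This recourse has cost 0.

Suppose instead that no set $X$ solves the instance, and consider any $\mathbf u$ as above. If $1/(2\nu)\le u_v\le 1-1/(2\nu)$ for some $v$, the adversary raises the $k$ arcs $(i_v,j_v)$. A recourse of cost 0 must then send exactly $z\in\{0,1\}$ along $P'_v$, which is too large a change.

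Otherwise, let $X=\{v:u_v>1-1/(2\nu)\}$. Then $|X|\le b+1/2$, so $|X|\le b$, and some $k$-clique $Q$ avoids $X$. The adversary raises $(n_v,t_0)$ for $v\in Q$. At cost 0, the $\binom k2$ units supplied by the edges inside $Q$ can reach $t_0$ only through $r$ or through a path $P_v$ with $v\in Q$. These routes carry at most

$$
\binom k2-1+\frac{k}{2\nu}+\frac1{4\nu}<\binom k2
$$

units. So the cost is again positive. ∎

Theorem 2 extends to every nonconvex set $\mathcal N$. Convexity is also necessary for the polynomial algorithm of [15] under $\mathcal U_1$, unless P = NP. To show this, we let the adversary generate a concave quadratic term. One such term is known to cause NP-hardness [16]. We give a direct reduction using the expansion of $u(1-u)$ by tent maps; see, e.g., [23].

**Theorem 3.** *Let $\mathcal N$ be a fixed nonempty finite union of rational polytopes.*

1. *If $\mathcal N$ is convex, the robust incremental problem for LP($\mathcal N$) is polynomially solvable under $\mathcal U_1$ and coNP-complete under $\mathcal U_2$.*
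2. *If $\mathcal N$ is not convex, it is NP-hard under $\mathcal U_1$ and $\Sigma_2^p$-complete under $\mathcal U_2$.*

*Proof.* A convex $\mathcal N$ is a polytope, so part 1 follows from [15, Theorem 1] and Theorem 1 above. For hardness, fix the first $\ell$ variables at a rational point of $\mathcal N$.

Suppose that $\mathcal N$ is not convex. It is closed and its rational points are dense in it, so two of its rational points have their midpoint outside $\mathcal N$. The segment between them meets $\mathcal N$ in finitely many closed intervals with rational ends. Hence there are rational points $\mathbf p\ne\mathbf q$ such that, for $0\le z\le1$,

$$
\mathbf p+z(\mathbf q-\mathbf p)\in\mathcal N\quad\text{if and only if}\quad z\in\{0,1\}.
$$

Under $\mathcal U_2$, use the network of Theorem 2. Replace the condition $z\in\{0,1\}$ by $0\le z\le1$, and add $\mathbf p+z(\mathbf q-\mathbf p)$ as the first $\ell$ coordinates. Increase $K$ by $\lceil\|\mathbf q-\mathbf p\|_1\rceil$ and keep $M=4\nu K$. The proof of Theorem 2 applies unchanged, and it also gives membership.

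Under $\mathcal U_1$, we reduce from 3-SAT with variables $1,\dots,s$. Introduce $u_0,\dots,u_s\in[0,1]$ with $u_s=1/2$. Give the positive and negative literals of variable $i$ the *slacks*

$$
\sigma_i=2u_{i-1}-u_i,\qquad \bar\sigma_i=2-2u_{i-1}-u_i .
$$

Require all slacks to be nonnegative, and the slacks in each clause to sum to at least $2^{-s}$. These constraints hold when every $u_i$ is $1/2$. With $\varphi(u)=u(1-u)$, we have $\sigma_i\bar\sigma_i=4\varphi(u_{i-1})-\varphi(u_i)-u_i$. Multiplying by $4^{-i}$ and summing gives

$$
\varphi(u_0)-\sum_{i=1}^s4^{-i}u_i=4^{-s-1}+\sum_{i=1}^s4^{-i}\sigma_i\bar\sigma_i .\tag{2}
$$

Add variables $z,w_1,w_2\in[0,1]$ with $w_1\ge u_0-z$ and $w_2\ge z-u_0$. Put

$$
\eta=16^{-s}/10,\qquad K=\|\mathbf q-\mathbf p\|_1+2,\qquad M=K/\eta .
$$

Let $P$ consist of the resulting points $(\mathbf p+z(\mathbf q-\mathbf p),\,M\mathbf u,\,w_1,\,w_2)$. The recourse may keep $\mathbf u$ and choose any feasible $z\in\{0,1\}$, $w_1$ and $w_2$. It cannot change $u_0$ by more than $\eta$.

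Choose $\mathbf d$ so that the initial cost is $-\sum_{i=1}^s4^{-i}u_i$. Let $\bar{\mathbf c}=\mathbf 0$ and $\Gamma=1$, and let $\hat{\mathbf c}$ be 1 on $w_1,w_2$ and 0 elsewhere. If the adversary adds $\delta_1$ and $\delta_2$ to these two costs, the decision maker can keep $\mathbf u$ and pay

$$
\min\{\delta_1u_0,\ \delta_2(1-u_0)\}\le(1-u_0)\,\delta_1u_0+u_0\,\delta_2(1-u_0)\le\varphi(u_0).
$$

The choice $(\delta_1,\delta_2)=(1-u_0,u_0)$ forces her to pay at least $\varphi(u_0)-\eta$. The objective value of an initial solution is therefore at most the quantity (2), and at least that quantity minus $\eta$. Put $\tau=4^{-s-1}$.

Given a satisfying assignment, define $\mathbf u$ backwards. Set $u_{i-1}=1-u_i/2$ if variable $i$ is true, and $u_{i-1}=u_i/2$ otherwise. By induction, $u_i$ is at distance at least $2^{-(s-i+1)}$ from both 0 and 1. Each false literal has slack 0, and each true literal has slack $2-2u_i\ge2^{-s}$. So $\mathbf u$ is feasible and (2) equals $\tau$.

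If the formula is unsatisfiable, take any feasible $\mathbf u$ and set variable $i$ true when $\sigma_i\ge\bar\sigma_i$. Some clause is violated, and one of its literals has slack at least $2^{-s}/3$. The opposite literal has at least the same slack. Hence (2) is at least $\tau+16^{-s}/9>\tau+\eta$, and the objective value exceeds $\tau$. ∎

## 3. Robust-Incremental Minimum Spanning Tree Problem

In this section, we encode clique deletion on an arbitrary graph in a planar network. A tree arc and a non-tree arc interact only if the first lies on the fundamental cycle of the second and can be more expensive than it. The cost condition lets us suppress unwanted interactions, so that two chains of interactions can cross in the plane.

Let $T_0$ be a spanning tree of a graph $G_0$. We call its arcs *branches* and the other arcs *chords*. Give each branch $e$ an integer level $\alpha(e)\ge1$ and each chord $f$ an integer level $\beta(f)\ge0$. We say that $f$ *sees* $e$ if $e$ lies on the path in $T_0$ between the ends of $f$ and $\alpha(e)>\beta(f)$.

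**Lemma 1.** *Given a graph $H=(V,E)$, one can construct in polynomial time a planar graph $G_0$, a spanning tree $T_0$ and polynomially bounded levels with the following properties.*

1. *The branches are partitioned into sequences $W_v=(e_{v,0},e_{v,1},\dots)$, $v\in V$, called wires. Each $e_{v,0}$ has level 1, and all wires have the same total level $\Omega$.*
2. *For each two consecutive branches of a wire, there is one chord, called a link, that sees exactly these two branches.*
3. *For each edge $uv\in E$, there is one chord, called a gate, that sees exactly two branches, one in $W_u$ and one in $W_v$.*
4. *There are no other chords.*

*Proof.* Start with a star whose branches are $e_{1,0},\dots,e_{\nu,0}$. At any time, call the last branch of each wire *active*. We maintain a plane drawing whose outer boundary walk has the form

$$
\dots,p_1,x_1,\dots,p_2,x_2,\dots,p_\nu,x_\nu,\dots,
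$$

where the arcs $p_ix_i$ are the active branches in some order. In the star, the $p_i$ are the leaves and each $x_i$ is the center.

To *insert a node $h$ between $a$ and $a'$* means to draw a path $a,h,a'$ in the outer face, so that it replaces the part of the walk between the indicated occurrences of $a$ and $a'$. One new arc will be a branch and the other a link. The tree therefore grows only by leaves, and the set of branches seen by an existing chord never changes.

To *extend* a wire with active branch $px$, insert $p'$ between $p$ and $x$. Append the branch $p'x$ to the wire, with any desired level, and give the link $pp'$ level 0. This link sees exactly $px$ and $p'x$. The form of the boundary walk is preserved.

To *cross* two wires $W$ and $W'$ that appear consecutively in this order, choose an integer $j$ one larger than all levels used so far. Extend $W$ at level $j$ and $W'$ at level $j+1$. Let their new active branches be $px$ and $qy$, so that the walk contains $p,x,\dots,q,y$. The nodes $p$ and $q$ are leaves of the tree. The tree path $\Pi$ from $x$ to $y$, which may be empty, contains only branches of level at most $j-1$.

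If the two wires correspond to adjacent nodes of $H$, draw the gate $pq$ in the outer face and give it level $j-1$. It sees exactly $px$ and $qy$. Then, whether or not a gate was drawn, insert four nodes in the following order.

| Node | Between | New branch | Its level | Its wire | New link | Its level | Tree path of the link | Branches seen |
|---|---|---|---|---|---|---|---|---|
| $s$ | $p,q$ | $sp$ | $j+1$ | $W'$ | $sq$ | $j$ | $sp,\ px,\ \Pi,\ qy$ | $qy,\ sp$ |
| $r$ | $p,s$ | $rp$ | $1$ | $W'$ | $rs$ | $0$ | $rp,\ sp$ | $sp,\ rp$ |
| $t$ | $r,y$ | $ty$ | $j$ | $W$ | $rt$ | $j-1$ | $rp,\ px,\ \Pi,\ ty$ | $px,\ ty$ |
| $h$ | $p,r$ | $hr$ | $1$ | $W'$ | $ph$ | $0$ | $rp,\ hr$ | $rp,\ hr$ |

The third row uses $j\ge2$. Each link sees exactly the new branch and its predecessor in the same wire. The affected part of the boundary walk becomes, in turn,

$$
(p,s,q,y),\qquad(p,r,s,q,y),\qquad(p,r,t,y),\qquad(p,h,r,t,y).
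$$

The active branch $hr$ of $W'$ now precedes the active branch $ty$ of $W$. The two wires have changed places, and no other wire is affected.

Reverse the order of the wires by $\binom\nu2$ crossings, so that each pair crosses once. Finally, extend each wire once more, at a level that makes all totals equal. The size and the levels are polynomial in $\nu$. ∎

Next we give each arc a multiplicity $\kappa$, which will be the budget needed to raise it. Put $\Lambda=\nu|T_0|+1$ and

$$
\kappa(e_{v,0})=\Lambda-\deg_H(v),\qquad \kappa(e)=\Lambda\alpha(e)-\nu\ \text{ for every other branch }e .
$$

Links have multiplicity $\nu$ and gates have multiplicity 1. All multiplicities are positive. Let

$$
\Gamma=k\Lambda\Omega-\binom k2 .
$$

For a set $B$ of branches and a set $C$ of chords, let $\mu(B,C)$ be the minimum cost of a spanning tree of $G_0$ under the following costs. A branch $e$ costs $\alpha(e)$ if $e\in B$, and 0 otherwise. A chord $f$ costs $\beta(f)+\Omega$ if $f\in C$, and $\beta(f)$ otherwise. We write $\alpha(B)$, $\kappa(B)$ and $\kappa(C)$ for sums over these sets.

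**Lemma 2.** *If $\kappa(B)+\kappa(C)\le\Gamma$, then $\mu(B,C)\le k\Omega$, and equality implies that $B$ is the union of the wires of a $k$-clique of $H$. Conversely, for every such union $B$, there is a set $C$ with $\kappa(B)+\kappa(C)=\Gamma$ and $\mu(B,C)=k\Omega$.*

*Proof.* Let $\partial B$ be the set of chords that see a branch of $B$. The tree $T_0$ has cost $\alpha(B)$. By the path optimality conditions, it is a minimum spanning tree exactly when $\partial B\subseteq C$. Thus

$$
\mu(B,C)\le\alpha(B),\quad\text{with equality if and only if }\partial B\subseteq C.\tag{3}
$$

Let $Q=\{v:W_v\subseteq B\}$. We bound $\kappa(B)+\kappa(\partial B)$ wire by wire. If $v\notin Q$, fix a branch of $W_v$ outside $B$. Assign to each branch of $B\cap W_v$ the adjacent link in the direction of the fixed branch. These links are distinct and lie in $\partial B$. Hence the branches and links of this wire contribute at least $\Lambda\alpha(B\cap W_v)$.

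If $v\in Q$, they contribute exactly $\Lambda\Omega-\deg_H(v)$. The gates contribute at least the number of edges that meet $Q$, which is $\sum_{v\in Q}\deg_H(v)-e(Q)$. Therefore

$$
\kappa(B)+\kappa(\partial B)\ge\Lambda\alpha(B)-e(Q),\tag{4}
$$

with equality when $B$ is a union of wires. Taking $C=\partial B$ in (3) and (4) proves the converse statement.

Now suppose that $\kappa(B)+\kappa(C)\le\Gamma$. Then

$$
\Lambda\alpha(B)\le\kappa(B)+\nu|T_0|<k\Lambda\Omega+\Lambda,
$$

so $\mu(B,C)\le\alpha(B)\le k\Omega$. If equality holds, then $\alpha(B)=k\Omega$, which gives $|Q|\le k$. Also $\partial B\subseteq C$, so (4) gives $e(Q)\ge\binom k2$. Hence $Q$ is a $k$-clique. Its wires have total level $k\Omega$ and so exhaust $B$. ∎

It remains to let the initial tree protect wires. We do this by turning the bound $K$ into a fixed price for each new arc.

**Theorem 4.** *Under $\mathcal U_2$, the robust incremental minimum spanning tree problem is $\Sigma_2^p$-complete and its adversarial problem is NP-complete. Both statements hold on planar networks with parallel arcs and polynomially bounded nonnegative integer data.*

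*Proof.* Membership follows because the incremental problem is polynomially solvable [21].

Given an instance of clique deletion, construct $G_0$, $\kappa$, $\Lambda$ and $\Gamma$ as above. Attach one further pendant branch $e^*$, in no wire, with $\alpha(e^*)=k\Omega-1$ and $\kappa(e^*)=\Gamma$. Let $K=|T_0|+1$ be the number of branches including $e^*$, and put

$$
\tau=b+\Lambda(K+k\Omega-1).
$$

Replace every branch or chord $g$ by a *bundle* of $\kappa(g)$ parallel arcs, and mark one arc in each branch bundle. For each $v\in V$, add a *guard* arc parallel to the bundle of $e_{v,0}$. Call the network obtained so far the *core*. Its spanning trees have $K$ arcs.

Finally, attach $K$ pendant nodes to the core, each by one marked and one unmarked arc. The network is planar and has polynomial size. Its costs are as follows.

| Arc | $d$ | $\bar c$ | $\hat c$ |
|---|---|---|---|
| Marked arc of branch $e$ | $0$ | $\Lambda$ | $\Lambda\alpha(e)$ |
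| Unmarked arc of branch $e$ | $\tau+1$ | $0$ | $\Lambda\alpha(e)$ |
| Arc of chord $f$ | $\tau+1$ | $\Lambda\beta(f)$ | $\Lambda\Omega$ |
| Guard | $1$ | $\Lambda$ | $0$ |
| Marked arc outside the core | $0$ | $\Lambda$ | $0$ |
| Unmarked arc outside the core | $\tau+1$ | $0$ | $0$ |

An initial tree of objective value at most $\tau$ contains only marked arcs and guards. It therefore has the form $T_X$ for some $X\subseteq V$, where $T_X$ consists of the marked arcs, except that the guard replaces the marked arc of $e_{v,0}$ for each $v\in X$. Its initial cost is $|X|$.

Suppose that a recourse tree uses $j$ new arcs in the core. Necessarily $j\le K$. The remaining $K-j$ exchanges are best used outside the core, where the cost is then $\Lambda j$. So $Z_{\rm Inc}(T_X,\mathbf c)$ is the minimum cost of a spanning tree of the core after $\Lambda$ is added to every arc outside $T_X$.

Call a bundle *raised* if all its arcs are raised. After this addition, the cheapest arcs in the parallel classes have the following costs.

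- For $e_{v,0}$ with $v\in X$, the cost is $\Lambda$ in every scenario, because of the guard.
- For any other branch $e$, the cost is $\Lambda+\Lambda\alpha(e)$ if its bundle is raised, and $\Lambda$ otherwise. A guard outside $T_X$ makes no difference, since it costs $2\Lambda$ and $\alpha(e_{v,0})=1$.
- For a chord $f$, the cost is $\Lambda+\Lambda(\beta(f)+\Omega)$ if its bundle is raised, and $\Lambda+\Lambda\beta(f)$ otherwise.

Raising the bundle of $e^*$ uses the whole budget and gives the value $\Lambda(K+k\Omega-1)$. Any other scenario gives the value $\Lambda(K+\mu(B,C))$. Here $C$ is the set of raised chords, and $B$ is the set of raised branches other than the $e_{v,0}$ with $v\in X$. Since $\mu(B,C)$ is an integer, Lemma 2 yields

$$
Z_{\rm Adv}(T_X)=\begin{cases}\Lambda(K+k\Omega)&\text{if some $k$-clique of $H$ avoids }X,\\ \Lambda(K+k\Omega-1)&\text{otherwise.}\end{cases}
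$$

As $\Lambda>b$, the inequality $|X|+Z_{\rm Adv}(T_X)\le\tau$ holds exactly when $|X|\le b$ and $X$ meets every $k$-clique. This proves $\Sigma_2^p$-hardness. Taking $X=\emptyset$ reduces the clique problem to the adversarial problem. ∎

## 4. Adversarial Minimum Spanning Tree Problem

The reduction in Section 3 uses many exchanges and networks of large treewidth. We now show that bounding either quantity makes the adversarial problem under $\mathcal U_2$ polynomially solvable.

Fix a network $G=(N,A)$ and an initial tree $T$. For $R\subseteq A$ and $\lambda\ge0$, let $\mathbf c_R^\lambda$ be obtained from $\mathbf c_R$ by adding $\lambda$ to every arc outside $T$. Write $\operatorname{mst}(\mathbf w)$ for the minimum cost of a spanning tree under costs $\mathbf w$, and set

$$
L(R,\lambda)=\operatorname{mst}(\mathbf c_R^\lambda)-\lambda K .
$$

The incremental problem has no Lagrangian duality gap [15, 21], that is,

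$$
Z_{\rm Inc}(T,\mathbf c_R)=\max_{\lambda\ge0}L(R,\lambda).\tag{5}
$$

The function $L(R,\cdot)$ is piecewise linear, and its slope changes only when two arcs change order. The maximum in (5) is therefore attained in the set $D$ of nonnegative differences of the $2m$ numbers $\bar c_e$ and $\bar c_e+\hat c_e$. This set contains 0 and does not depend on $R$. Hence

$$
Z_{\rm Adv}(T)=\max_{\lambda\in D}\ \max_{|R|\le\Gamma}L(R,\lambda).\tag{6}
$$

### 4.1. A fixed number of exchanges

If $K=0$, the adversary raises the arcs of $T$ with the largest deviations. Assume that $K\ge1$.

Call $(R,\lambda,Y)$ an *optimal triple* if $(R,\lambda)$ attains the maximum in (6), $Y$ is a minimum spanning tree for $\mathbf c_R^\lambda$, and $|Y\setminus T|\le K$. Every optimal set $R$ of the adversary belongs to such a triple. To see this, choose $\lambda\in D$ attaining (5), and let $Y$ be an optimal recourse tree. Then $\mathbf c_R^\lambda(Y)-\lambda K\le\mathbf c_R(Y)=L(R,\lambda)$, so $Y$ is a minimum spanning tree for $\mathbf c_R^\lambda$.

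Choose an optimal triple with $|R\cap T|$ as large as possible and, subject to this, with $|R|$ as small as possible. Put $\mathbf w=\mathbf c_R^\lambda$. For $f\notin Y$, let $P_f$ be the path in $Y$ between the ends of $f$. The optimality of $Y$ is equivalent to

$$
w_e\le w_f\qquad\text{for all }f\notin Y\text{ and }e\in P_f .\tag{7}
$$

We first describe $R$ on $T\cap Y$. Let $J$ be the set of arcs $e\in T\cap Y$ such that $\bar c_e+\hat c_e\le w_f$ for every $f\in T\setminus Y$ with $e\in P_f$. By (7), $R\cap T\cap Y\subseteq J$. Order $J$ by nonincreasing deviation, breaking ties in a fixed way.

Let $U$ consist of the first $K$ arcs of $J\setminus R$, or of all of them if there are fewer than $K$. If $|U|=K$, let $J'$ be the set of arcs of $J$ that come after the last arc of $U$. Otherwise, let $J'=\emptyset$. In both cases,

$$
(R\cap T\cap Y)\setminus J'=J\setminus(J'\cup U).\tag{8}
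$$

We next describe $R$ on $O=A\setminus(T\cup Y)$. Let $\mathbf w^0$ be the cost vector on $Y$ obtained from $\mathbf w$ by resetting the arcs of $J'$ to their nominal costs. Define

$$
O_1=\{f\in O:\ \bar c_f+\lambda<w^0_e\text{ for some }e\in P_f\},\qquad O_2=(R\cap O)\setminus O_1 .
$$

By (7), every arc of $O_1$ is raised. The next lemma shows that few other arcs of $O$ are raised.

**Lemma 3.** $|O_2|<K$.

*Proof.* If $|U|<K$, then $\mathbf w^0$ and $\mathbf w$ agree on $Y$. Removing $O_2$ from $R$ preserves (7) and the cost of $Y$. The minimality of $|R|$ gives $O_2=\emptyset$.

Suppose that $|U|=K$ and $|O_2|\ge K$. Let $h$ be the smallest deviation in $U$, and put $R'=(R\setminus O_2)\cup U$. Then $|R'|\le\Gamma$. Define costs $\mathbf w'$ by

$$
w'_g=\begin{cases}
w_g+h&\text{if }g\in U\cup(O\setminus O_2),\\
\bar c_g+\lambda+h&\text{if }g\in O_2,\\
w_g&\text{if }g\in(T\cup Y)\setminus U.
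\end{cases}
$$

We have $\mathbf w'\le\mathbf c_{R'}^{\lambda+h}$, since every arc of $U$ has deviation at least $h$. For $e\in Y$, we have $w'_e\le w_e+h$. We also have $w'_e\le w^0_e+h$, since the arcs of $J'$ lie outside $U$ and have deviation at most $h$.

We claim that $Y$ is a minimum spanning tree for $\mathbf w'$. Let $f\notin Y$ and $e\in P_f$.

- If $f\in O\setminus O_2$, then $w'_f=w_f+h\ge w_e+h\ge w'_e$.
- If $f\in O_2$, then $w'_f=\bar c_f+\lambda+h\ge w^0_e+h\ge w'_e$.
- If $f\in T\setminus Y$, then $w'_f=w_f\ge w'_e$. This follows from the definition of $J$ when $e\in U$, and from (7) otherwise.

This proves the claim. It follows that

$$
L(R',\lambda+h)\ge\mathbf w'(Y)-(\lambda+h)K=\mathbf w(Y)-\lambda K=Z_{\rm Adv}(T).
$$

By (5), $R'$ is optimal, so it belongs to an optimal triple. But $|R'\cap T|=|R\cap T|+K$, contrary to the choice of $R$. ∎

This gives an algorithm. Enumerate the multiplier $\lambda\in D$, the tree $Y$, the raised arcs in the symmetric difference of $T$ and $Y$, and the sets $U$ and $O_2$. There are $m^{O(K)}$ possibilities. The correct choice determines, in order, $J$, $J'$, the set (8), $\mathbf w^0$ and $O_1$. It therefore determines $R\setminus J'$, and in particular the costs of all arcs outside $Y$.

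Once these costs are fixed, (7) is a separate upper bound on the cost of each arc of $J'$. Spend the remaining budget on the arcs of $J'$ with the largest deviations among those that can be raised within their bounds. The tree $Y$ remains optimal, and its cost is at least $\mathbf w(Y)$. The resulting set is therefore optimal for the adversary.

Finally, evaluate each candidate set of size at most $\Gamma$ by solving the incremental problem, and return the best. We have proved the following.

**Theorem 5.** *Under $\mathcal U_2$, the adversarial minimum spanning tree problem can be solved in $m^{O(K)}$ times a polynomial in the input length, for arbitrary $\Gamma$. Consequently, for every fixed $K$, the robust incremental minimum spanning tree problem is in NP.*

### 4.2. Minor-closed classes of graphs

Now let $K$ be arbitrary, and suppose that $G$ has treewidth at most a constant $\omega$. By (6), it suffices to maximize $\operatorname{mst}(\mathbf c_R^\lambda)$ for each fixed $\lambda\in D$. Each arc then has at most two possible costs. We use a standard form of dynamic programming.

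Let $G'$ be a subgraph with given costs, and let $B$ be a set of its nodes. The *profile* of $G'$ on $B$ records, for each pair of nodes in $B$, the least $\theta$ such that arcs of cost at most $\theta$ connect the pair in $G'$. The entry is $\infty$ if the pair is disconnected. Let $G'_B$ be the graph on $B$ whose arcs have the finite entries as costs.

Suppose that a subgraph $G''$ shares no arcs with $G'$, and no nodes outside $B$. Writing $\operatorname{msf}$ for the cost of a minimum spanning forest, we have

$$
\operatorname{msf}(G'\cup G'')-\operatorname{msf}(G')=\operatorname{msf}(G'_B\cup G'')-\operatorname{msf}(G'_B).\tag{9}
$$

Indeed, for every $\theta$, the arcs of cost at most $\theta$ induce the same partition of $B$ in $G'$ and in $G'_B$. Adding the arcs of $G''$ of cost at most $\theta$ thus increases the rank by the same amount in both graphs. The rank of the arcs of cost at most $\theta$ equals their number in a minimum spanning forest, which proves (9). The same observation shows that replacing $G'$ by $G'_B$ preserves the profile of $G'\cup G''$ on the nodes of $B$ and $G''$.

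Compute a rooted binary tree decomposition of width at most $\omega$ [2], and assign each arc to one bag containing its ends. For each bag $B$, let $G'$ consist of the nodes and assigned arcs of that bag and its descendants. For each attainable combination of a profile on $B$ and a number of raised arcs, store one set of raised arcs that maximizes $\operatorname{msf}(G')$. There are at most $(m+1)(2m+1)^{\binom{\omega+1}2}$ combinations.

The sets for a bag are obtained by combining the stored sets of its children, and then adding its own arcs one at a time, raised or not. After each step, keep only the best set for each combination. By (9) and the observation following it, replacing a partial solution by the stored one preserves all later profiles and does not decrease any later forest cost. The root therefore yields the optimum in polynomial time.

A minor-closed class that excludes a planar graph has bounded treewidth [18]. Together with Theorem 4, this gives our last result.

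**Theorem 6.** *Let $\mathcal G$ be a minor-closed class of graphs. Consider the minimum spanning tree problem under $\mathcal U_2$ on networks in $\mathcal G$, with parallel arcs allowed and with $K$ and $\Gamma$ part of the input.*

1. *If $\mathcal G$ contains every planar graph, the adversarial problem is NP-complete and the robust incremental problem is $\Sigma_2^p$-complete.*
2. *Otherwise, the adversarial problem is polynomially solvable and the robust incremental problem is in NP.*

## 5. Conclusions

Assuming NP ≠ coNP, an NP-hard adversarial problem need not lead to a $\Sigma_2^p$-complete robust incremental problem. For the classes LP($\mathcal N$) with a discrete budget, it does so exactly when $\mathcal N$ is not convex. For spanning trees on minor-closed classes, it always does, and both forms of hardness occur exactly when the class contains all planar graphs. Fixing the number of exchanges removes both.

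Our results leave several questions. The reduction for $\mathcal U_1$ in Theorem 3 uses general linear constraints and exponentially large coefficients, so it gives neither strong NP-hardness nor hardness for flows with one 0–1 arc. We have not determined whether the dependence of the exponent on $K$ in Theorem 5 is necessary. It would also be useful to turn the NP membership in Theorems 5 and 6 into small explicit integer programs.
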